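\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\allowdisplaybreaks

\begin{document}

\title[Exact estimation of an explosive drift]{Exact estimation of an explosive drift under rough Gaussian noise: the threshold $H=2/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation, on a fixed time interval, of the coefficient $a$ in the drift $a/x-bx$ of a nonnegative process driven by standard or Riemann--Liouville fractional Brownian motion with Hurst parameter $H<1/2$. The problem has a phase transition at $H=2/5$. For $H<2/5$, the laws corresponding to different drift parameters are equivalent. For $2/5\le H<1/2$, a single trajectory determines $a$ without error once it has visited zero. For $2/5<H<1/2$, we also show that the optimal rate of estimation from $n$ equidistant observations is $n^{-(5H-2)/2}$, up to an arbitrarily small power of $n$. It is attained by a root of an explicit cubic equation.
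\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the estimation of the coefficient $a$, from observations on a fixed interval $[0,T]$, in the model
\begin{equation}\label{eq:model}
X_t=X_0+a\int_0^t\frac{ds}{X_s}-b\int_0^tX_s\,ds+G_t+L_t,\qquad t\ge0.
\end{equation}
Here $X_0>0$, $a>0$, $b\ge0$, and $G$ is a multiple of a standard or Riemann--Liouville fractional Brownian motion (fBm) with Hurst parameter $H$. The reflection term $L$ keeps $X$ nonnegative and is not observed. The square of $X$ is a fractional Cox--Ingersoll--Ross process, and $b=0$ gives the fractional Bessel process.

For $H>1/2$ the solution is strictly positive and $L=0$. In this case Mishura, Ralchenko and Yakovliev \cite{MRY} constructed quasi-likelihood estimators of $(a,b)$ by means of a fractional transformation, of the kind used for the fractional Ornstein--Uhlenbeck process in \cite{KLB}. Their construction is designed to bypass the question of whether the laws for different parameters are equivalent. With a singular drift, this is a question of substance. For $H=1/2$ and small $a$, the process reaches zero, and the information about $a$ becomes infinite at that moment; see \cite{Overbeck}.

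Much less is known in the rough case $H<1/2$. The process was constructed in \cite{MYT19,MR24}; see \cite{ST} for a related singular equation, and \cite{FGW} for the boundary behavior of the Volterra square-root process, which is a different model. The statistical work closest to ours is that of Mishura and Yurchenko-Tytarenko \cite{MYT23}. For $b=0$, they estimate $H$ and the noise level on a fixed interval, and they estimate $a$ consistently as $T\to\infty$. They also point out that it is unclear whether $L$ vanishes. Drift estimation for the reflected fractional Ornstein--Uhlenbeck process is treated in \cite{LeeSong}. These works do not determine what a fixed interval reveals about a singular drift.

We first settle this question for continuous observations. Let
\[
\tau=\inf\{t\ge0:X_t=0\}.
\]
For all $H<1/2$ and all $a$, the event $\{\tau<T\}$ has probability strictly between $0$ and $1$. Nevertheless, if $H<2/5$, the laws of $X$ for different $(a,b)$ are equivalent. If $2/5\le H<1/2$, they are equivalent on $\{\tau\ge T\}$, whereas on $\{\tau<T\}$ a limit of truncated quasi-likelihood estimators equals $a$ exactly (Theorem~\ref{thm:main}).

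We then consider $n$ equidistant observations. For $2/5<H<1/2$, we prove that the optimal rate on $\{\tau<T\}$ is
\[
n^{-\gamma},\qquad \gamma=\frac{5H-2}{2},
\]
up to an arbitrarily small power of $n$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Neither estimator requires knowledge of $b$ or of the noise level.

The following heuristic explains the exponents. About $r^{-H}$ intervals of length $r$ contain a zero of $X$, as is the case for the record set of fBm \cite{BCSW}. On each of them the singular drift contributes $r^{1-H}$, against a noise of size $r^H$. The information at scale $r$ is therefore $r^{-H}(r^{1-2H})^2=r^{2-5H}$. The main obstacle to using it is that, on the same intervals, the unobserved term $L$ is as large as the noise, and hence much larger than the signal. For continuous observations we recover $L$ from $X$ and subtract it. For discrete observations we work slightly above the boundary and use a product of three residuals with disjoint supports, whose discretization bias can be made smaller than any prescribed power of the step.

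Section~\ref{sec:prelim} defines the solution and the fractional transformation. Section~\ref{sec:zero} contains estimates near zero. Sections~\ref{sec:cont} and~\ref{sec:disc} treat continuous and discrete observations, respectively.

\section{Preliminaries}\label{sec:prelim}

Unless stated otherwise, $H\in(0,\frac12)$ is known and $\kappa=\frac12-H$. Let $W$ be a two-sided Wiener process and let $\F_t$, $t\ge0$, be the augmented $\sigma$-field generated by $\{W_s,s\le t\}$. Put
\[
B^H_t=\int_0^t(t-s)^{-\kappa}dW_s,\qquad
R_t=\int_{-\infty}^0\bigl((t-s)^{-\kappa}-(-s)^{-\kappa}\bigr)dW_s.
\]
Then $B^H$ is a Riemann--Liouville fBm, and $B^H+R$ is a multiple of a standard fBm \cite{MVN}. Thus, for some $c_H>0$,
\begin{equation}\label{eq:cov}
\E B^H_sB^H_t=c_H\bigl(s^{2H}+t^{2H}-|t-s|^{2H}\bigr)-\E R_sR_t.
\end{equation}
The process $R$ is $\F_0$-measurable and smooth on $(0,\infty)$, both pathwise and in $L^2(\Pb)$. Its derivative is a.s.\ integrable near $0$, since $\E|R'_t|$ is a multiple of $t^{H-1}$. We treat both noises at once by writing
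\[
G=\sigma B^H+\rho,\qquad \sigma>0,\qquad \rho=0\ \text{ or }\ \rho=\sigma R.
\]
For every bounded stopping time $s$, splitting the Wiener integral at $s$ gives
\begin{equation}\label{eq:restart}
G_{s+t}-G_s=\mu^s_t+\sigma B^{H,s}_t,\qquad t\ge0,
\end{equation}
where $\mu^s$ is $\F_s$-measurable and $B^{H,s}$ is the Riemann--Liouville fBm built from $W_{s+\cdot}-W_s$. The standard facts on Gaussian measures used below can be found in \cite{Bogachev}.

We write $\vartheta=(a,b)\in\Theta=(0,\infty)\times[0,\infty)$ and identify a continuous nondecreasing function with its Stieltjes measure. Positive constants $c,C$ may change from line to line. Deterministic constants are locally uniform in $\vartheta$; in pathwise arguments the constants may be random.

\begin{definition}
Let $g$ be continuous with $g_0=0$. A \emph{solution driven by $g$} is a pair $(x,l)$ of continuous functions that satisfies \eqref{eq:model} with $g$ in place of $G$, such that $x\ge0$, $1/x$ is locally integrable, $l$ is nondecreasing, $l_0=0$, and $\int x\,dl=0$.
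\end{definition}

This is a Skorokhod problem with monotone drift; compare \cite{Cepa}. We include a proof of well-posedness, because it yields estimates that we need. It also shows that the solution is the process obtained by regularization in \cite{MYT19,MR24,MYT23}.

\begin{lemma}\label{lem:det}
There is a unique solution driven by $g$, and $x$ is nondecreasing in $a$. Solutions driven by $g$ and $\tilde g$ satisfy $\sup_{[0,t]}|x-\tilde x|\le2\sup_{[0,t]}|g-\tilde g|$. If $J$ is an interval of length $r\le1$ and $s\le t$ belong to $J$, then both $a\int_Jx_u^{-1}du+l(J)$ and $x_t-x_s$ are at most $C(r^H+\osc_Jg)$.
\end{lemma}

\begin{proof}
Let $\tilde x$ be driven by $\tilde g$ and have coefficients $\tilde a\ge a$ and $b$. Suppose that $x_t>\tilde x_t$, and let $s$ be the last time before $t$ at which $x=\tilde x$. On $(s,t]$ the function $l$ is constant, and the drift of $x$ does not exceed that of $\tilde x$. Hence $x_t-\tilde x_t\le(g-\tilde g)_t-(g-\tilde g)_s$. This proves uniqueness, monotonicity and the Lipschitz bound.

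For existence, let $x^\varepsilon$ solve the equation without reflection in which $a/x$ is replaced by $a/(x^++\varepsilon)$, and put $q^\varepsilon_t=a\int_0^t((x^\varepsilon_u)^++\varepsilon)^{-1}du$. Going back to the last time at which $x^\varepsilon$ was nonnegative, we find that on $[0,T]$
\[
x^\varepsilon\ge-\eta_\varepsilon,\qquad
\eta_\varepsilon=\sup_{s\le t\le T}\bigl(g_s-g_t-a(t-s)/\varepsilon\bigr)\to0\quad\text{as }\varepsilon\to0.
\]
The time spent above the level $r^H$ contributes at most $ar^{1-H}\le ar^H$ to $q^\varepsilon(J)$. Therefore
\[
x^\varepsilon_t\le\max\{x^\varepsilon_s,r^H\}+ar^H+\osc_Jg.
\]
Now apply the equation between the first and the last time in $J$ at which $x^\varepsilon\le r^H$, if there are such times. This gives $q^\varepsilon(J)\le C(r^H+\osc_Jg)+\eta_\varepsilon$.

By the Arzel\`a--Ascoli theorem, $q^\varepsilon\to q$ locally uniformly along a subsequence. Since $x^\varepsilon$ solves a linear equation given $q^\varepsilon$, it converges too, to some $x\ge0$. Fatou's lemma gives $q(J)\ge a\int_Jx_u^{-1}du$, and equality holds on compact intervals where $x>0$. Thus $l=q-a\int_0^\cdot x_u^{-1}du$ has the required properties, and the two bounds pass to the limit.
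\end{proof}

Let $(X,L)$ be the solution driven by $G$. It is adapted. Denote the law of $X$ on $C[0,T]$ by $\Pb_\vartheta$, and set
\[
A_t=\int_0^t\frac{ds}{X_s},\qquad K=aA+L,\qquad V(J)=1+|J|^{-H}\osc_JG.
\]
Every moment of $V(J)$ is bounded uniformly in $J$. By Lemma~\ref{lem:det}, for $|J|\le1$ and $s\le t$ in $J$,
\begin{equation}\label{eq:push}
K(J)\le C|J|^HV(J),\qquad X_t\le X_s+C|J|^HV(J).
\end{equation}

Finally, we recall the transformation of \cite{MRY}, which for $H<1/2$ is a fractional integral. Let $k(t)=\kappa t^{\kappa-1}$, and let $*$ denote convolution on $[0,\infty)$ with a function or a measure. Define
\[
Y=k*X,\qquad Z=k*X^{-1},\qquad \overline Y_t=Y_t-X_0t^\kappa,\qquad C_H=\Gamma(1+\kappa)\Gamma(1-\kappa).
\]
The ordinary and the stochastic Fubini theorems give, for locally integrable $u$,
\begin{equation}\label{eq:abel}
\int_0^t(t-s)^{-\kappa}(k*u)(s)\,ds=C_H\int_0^tu_s\,ds,\qquad k*B^H=C_HW.
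\end{equation}
Consequently,
\begin{equation}\label{eq:semi}
\overline Y_t=\int_0^t\bigl(aZ-bY+k*\rho'+k*dL\bigr)(s)\,ds+\sigma C_HW_t.
\end{equation}
Since $\int_{s\vee t}^\infty k(u-s)k(u-t)\,du$ is a multiple of $|t-s|^{-2H}$, every measure $\nu\ge0$ on $[0,T]$ satisfies
\begin{equation}\label{eq:energy}
\int_0^T(k*\nu)^2\,dt\le C\iint|t-s|^{-2H}\nu(ds)\,\nu(dt).
\end{equation}

\section{Behavior of the solution near zero}\label{sec:zero}

\subsection{Oscillation and occupation estimates}

The modulus of continuity of $G$ contains a logarithm, which we cannot afford at $H=2/5$. It disappears after averaging over scales. Write $V_j(s)=V([s,s+2^{-j}])$.

\begin{lemma}\label{lem:scales}
There is an a.s.\ finite random variable $\Lambda$ such that $\sum_{j=0}^{n-1}V_j(s)\le\Lambda n$ for all $n\ge1$ and $s\in[0,T]$. In particular, $V_j(s)\le2\Lambda$ for at least half of the indices $j<n$.
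\end{lemma}

\begin{proof}
The sum $\sum_{j<n}(V_j(s)-1)$ has mean at most $Cn$. It is the supremum of the centered Gaussian variables $\sum_{j<n}2^{jH}(G_{u_j}-G_{v_j})$ over $u_j,v_j\in[s,s+2^{-j}]$. For fBm, the inequality $\bigl||u|^{2H}-|v|^{2H}\bigr|\le|u-v|^{2H}$ bounds the covariance of the terms with indices $i$ and $j$ by $C2^{-|i-j|H}$. Hence all the variances are at most $Cn$. They are no larger for $\sigma B^H$, because $R$ is independent of $B^H$.

By Gaussian concentration, the sum exceeds $C'n$ with probability at most $4^{-n}$ if $C'$ is large. The Borel--Cantelli lemma gives the claim for $s\in2^{-n}\mathbb Z$. For general $s$, put $s'=2^{-n}\lfloor2^ns\rfloor$. Then $V_j(s)\le2V_{j-1}(s')$ for $1\le j<n$, and $V_0$ is bounded on $[0,T]$.
\end{proof}

For $q>0$, put
\[
M_q(J)=|J|^{qH-1}\int_JX_t^{-q}\,dt.
\]
The next proof adapts an idea from the study of persistence probabilities, where the probability of being near a record is compared with the growth of the running maximum \cite{Molchan,AGP}.

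\begin{lemma}\label{lem:occ}
Let $0<q<(1-H)/H$. There is a deterministic $C$ such that, for every $J=[s,s+r]$ with $r\le1$ and every integer $j\ge1$,
\[
\E[M_q(J)^j\mid\F_s]\le(Cj)^j\E[V(J)^j\mid\F_s].
\]
\end{lemma}

\begin{proof}
For $\varepsilon\le\min\{1,t\}$, variation of constants gives
\[
X_t=U+\int_{t-\varepsilon}^te^{-b(t-v)}dK_v,\qquad
U=e^{-b\varepsilon}X_{t-\varepsilon}+\int_{t-\varepsilon}^te^{-b(t-v)}dG_v.
\]
Hence $X_t\le\varepsilon^H$ implies $U\le\varepsilon^H$, while $U\le-\varepsilon^H$ implies $K_t-K_{t-\varepsilon}\ge\varepsilon^H$. Given $\F_{t-\varepsilon}$, the variable $U$ is Gaussian. By \eqref{eq:restart}, integration by parts and Minkowski's inequality, its standard deviation is at least $\sigma e^{-b}\varepsilon^H/\sqrt{2H}$. The normal distribution function satisfies $\sup_z\Phi(z+c)/\Phi(z)^\theta<\infty$ for all $c>0$ and $\theta\in(0,1)$. Together with Markov's inequality, this yields
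\[
\Pb(X_t\le\varepsilon^H\mid\F_{t-\varepsilon})\le C\bigl(\varepsilon^{-H}\E[K_t-K_{t-\varepsilon}\mid\F_{t-\varepsilon}]\bigr)^\theta.
\]
Let $u\in J$ and $\varepsilon\le r$. The integral of $K_t-K_{t-\varepsilon}$ over $t\in[u+\varepsilon,s+r]$ is at most $\varepsilon K(J)$. Jensen's inequality and \eqref{eq:push} therefore give
\[
\frac1r\int_u^{s+r}\Pb(X_t\le\varepsilon^H\mid\F_u)\,dt
\le\frac\varepsilon r+C\Bigl(\frac\varepsilon r\Bigr)^{\theta(1-H)}\E[V(J)\mid\F_u].
\]
Choose $\theta$ with $\theta(1-H)>qH$ and integrate over the levels. We obtain
\begin{equation}\label{eq:potential}
\E\Bigl[r^{qH-1}\int_u^{s+r}X_t^{-q}dt\Bigm|\F_u\Bigr]\le C\E[V(J)\mid\F_u],
\end{equation}
which settles $j=1$.

For $j\ge2$ we use the Garsia--Neveu argument \cite{DM}. Put $Q_u=r^{qH-1}\int_s^u(X_t^{-q}\wedge n)\,dt$ and $Q=Q_{s+r}$. Then $Q^j=j(j-1)\int_J(Q-Q_u)Q_u^{j-2}dQ_u$. By \eqref{eq:potential}, $\E[Q^j\mid\F_s]\le Cj\E[V(J)Q^{j-1}\mid\F_s]$. Apply H\"older's inequality and let $n\to\infty$.
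\end{proof}

\begin{lemma}\label{lem:holder}
For every $\eta>0$, almost surely, for all intervals $J\subset[0,T]$ and all $r\le T$,
\begin{gather}
\osc_JX+L(J)\le C|J|^{H-\eta},\qquad A(J)\le C|J|^{1-H-\eta},\label{eq:holder}\\
(A\otimes A)\bigl\{(s,t)\in[0,T]^2:|t-s|\le r\bigr\}\le Cr^{\min\{1,\,2-3H\}-\eta}.\label{eq:pairs}
\end{gather}
The random constant in \eqref{eq:holder} is bounded in probability, locally uniformly in $\vartheta$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:push}, \eqref{eq:model} and the H\"older continuity of $G$. Lemma~\ref{lem:occ} with $q=1$ gives $\E A(J)^j\le C_j|J|^{j(1-H)}$, so the second follows from Kolmogorov's criterion.

For \eqref{eq:pairs}, split $[0,T]$ into consecutive intervals $J_i$ of length $r$, the last one possibly shorter. The left-hand side is at most $3\sum_iA(J_i)^2$. If $1<q<q_*=\min\{2,(1-H)/H\}$, then H\"older's inequality gives
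\[
\sum_iA(J_i)^2\le\max_iA(J_i)^{2-q}\;r^{q-1}\int_0^TX_t^{-q}dt,
\]
and the integral is finite by Lemma~\ref{lem:occ}. It remains to use \eqref{eq:holder} and to take $q$ close to $q_*$, since $(2-q_*)(1-H)+q_*-1=\min\{1,2-3H\}$.
\end{proof}

\subsection{The first zero}

\begin{lemma}\label{lem:zero}
We have $\Pb(\tau=T)=0$ and $0<\Pb(\tau<T)<1$. Moreover, $L_T>0$ a.s.\ on $\{\tau<T\}$, and $\Pb(\tau<T,\,L_T\le\varepsilon)\to0$ as $\varepsilon\to0$, locally uniformly in $\vartheta$.
\end{lemma}

\begin{proof}
If $X_T=0$, then $G_T-G_{T-r}\le br\max_{[0,T]}X$ for all $r\le T$. This has probability zero, by the local law of the iterated logarithm for fBm and the smoothness of $R$. In the rest of the proof we use the following consequence of \eqref{eq:model}, where $J=[s,s+r]$:
\begin{equation}\label{eq:Llower}
L(J)\ge-X_s-(G_{s+r}-G_s)-aA(J).
\end{equation}

\emph{The reflection acts immediately.} Take $s=\tau\wedge T$ in \eqref{eq:restart}. Lemma~\ref{lem:scales}, applied to $G$ and to $B^{H,s}$, shows that $\liminf_j2^{jH}|\mu^s_{2^{-j}}|<\infty$. Condition on $\F_s$, and choose $D<\infty$ and $r_i\downarrow0$ such that $|\mu^s_{r_i}|\le Dr_i^H$. The events $\{\sigma B^{H,s}_{r_i}\le-(D+1)r_i^H\}$ all have the same positive probability. So infinitely many of them occur with positive probability, and then with probability one by Blumenthal's zero--one law. If $X_s=0$, then \eqref{eq:Llower} and \eqref{eq:holder} give $L([s,s+r_i])\ge r_i^H-Cr_i^{1-H-\eta}$ for infinitely many $i$. For $\eta<1-2H$, this is eventually positive. Hence $L_T>0$ on $\{\tau<T\}$.

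\emph{Uniformity.} Let $\vartheta_i\to\vartheta$ and $\varepsilon_i\to0$, and let $(X^i,L^i)$ be the solutions with parameters $\vartheta_i$ driven by $G$. The process $X$ is the solution with parameter $\vartheta_i$ driven by $G+(a-a_i)A-(b-b_i)\int_0^\cdot X_s\,ds$. So $X^i\to X$ uniformly by Lemma~\ref{lem:det}. By Lemma~\ref{lem:occ} with $q>1$, the functions $1/X^i$ are uniformly integrable on $\Omega\times[0,T]$. Hence $L^i_T\to L_T$ in probability. Almost surely, either $\min_{[0,T]}X>0$ or $L_T>0$. It follows that $\Pb(\min_{[0,T]}X^i=0,\ L^i_T\le\varepsilon_i)\to0$.

\emph{Zero is reached with positive probability.} Condition on $\F_0$, so that $\rho$ is deterministic, and put $s=T/2$. The solution driven by $\rho$ is positive on some $[0,s_0]$ with $0<s_0<s$. For small $r$, continue it linearly on $[s_0,s]$ to the value $r^H/2$. The resulting path is the solution driven by $\rho+\int_0^\cdot u_v\,dv$ for some $u$ with $|u|\le Cr^{-H}$. By \eqref{eq:abel}, this driver agrees on $[0,s]$ with
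\[
g_t=\rho_t+\sigma\int_0^{t\wedge s}(t-v)^{-\kappa}h_v\,dv,\qquad h=\frac{k*u}{\sigma C_H},\qquad|h|\le Cr^{-H}.
\]
On $J=[s,s+r]$ we have $\osc_Jg\le Cr^{-H}r^{1-\kappa}=Cr^{1/2}=o(r^H)$. The function $g$ belongs to the support of the Gaussian process $t\mapsto\E[G_t\mid\F_s]$. By Lemma~\ref{lem:det}, the event $\{X_s<r^H,\ \osc_{[0,r]}\mu^s<r^H\}$ therefore has positive probability for all small $r$. On this event, \eqref{eq:restart} and Lemma~\ref{lem:occ} give
\[
\Pb(G_{s+r}-G_s<-2r^H\mid\F_s)\ge c,\qquad\Pb(aA(J)\ge r^H\mid\F_s)\le Cr^{1-2H},
\]
with $c$ and $C$ independent of $r$. For small $r$, \eqref{eq:Llower} shows that $L(J)>0$ with positive probability. Thus $\Pb(\tau<T)>0$.

If we instead continue the path by a constant on $[s_0,T]$, the same support argument gives $\Pb(\tau>T)>0$.
\end{proof}

\section{Estimation from continuous observations}\label{sec:cont}

\subsection{Equivalence of the laws}

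We begin with a localized form of the fractional Girsanov argument; compare \cite{NO}. Put $\mathcal I_T=\int_0^TZ_t^2\,dt\in[0,\infty]$. This is a functional of $X$.

\begin{lemma}\label{lem:girsanov}
For all $\vartheta,\vartheta'\in\Theta$, the restrictions of $\Pb_\vartheta$ and $\Pb_{\vartheta'}$ to $\{\mathcal I_T<\infty\}$ are equivalent. If $a=a'$, then $\Pb_\vartheta\sim\Pb_{\vartheta'}$.
\end{lemma}

\begin{proof}
Let $X$ have parameter $\vartheta$, and put $h=((a'-a)Z-(b'-b)Y)/(\sigma C_H)$. Let $h^n$ equal $h$ before the time $\inf\{t:\int_0^th_s^2ds\ge n\}$, and zero afterwards. Then $\int_0^T(h^n_s)^2ds\le n$. By Girsanov's theorem, $W^n=W-\int_0^\cdot h^n_s\,ds$ is an $\{\F_t\}$-Wiener process on $[0,T]$ under a measure $\mathbb Q_n\sim\Pb$ that agrees with $\Pb$ on $\F_0$.

Let $X^n$ be the solution with parameter $\vartheta'$ whose noise is built from $W^n$ and $\rho$. Under $\mathbb Q_n$ it has law $\Pb_{\vartheta'}$. By \eqref{eq:abel} and uniqueness, $X^n=X$ on $\{\int_0^Th_s^2ds<n\}$. Hence $\Pb_{\vartheta'}(E)=0$ implies $\Pb(X\in E,\ \int_0^Th_s^2ds<\infty)=0$. The roles of $\vartheta$ and $\vartheta'$ can be exchanged. Since $Y$ is bounded, both claims follow.
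\end{proof}

\subsection{Recovery of the reflection term}

To use \eqref{eq:semi}, we have to remove $L$. With $q=\kappa/H$, define the observable functions
\[
\psi_n(t)=\frac1n\bigl(X_t+2^{-nH}\bigr)^{-q},\qquad\Psi_n(s)=\int_s^Tk(t-s)\psi_n(t)\,dt.
\]
Since $2q<(1-H)/H$, Lemma~\ref{lem:occ} gives $\E\int_0^TX_t^{-2q}dt<\infty$.

\begin{lemma}\label{lem:Psi}
Almost surely, $\sup_n\sup_{s\le T}\Psi_n(s)<\infty$. Moreover, $\Psi_n(s)\to0$ if $X_s>0$, and $\liminf_n\Psi_n(s)\ge c\Lambda^{-q}$ if $X_s=0$ and $s<T$.
\end{lemma}

\begin{proof}
If $X_s>0$, then $\int_s^Tk(t-s)X_t^{-q}dt<\infty$, so $\Psi_n(s)\to0$. Let $X_s=0$. For $j<n$ with $s+2^{-j}\le T$, \eqref{eq:push} shows that the interval $[s+2^{-j-1},s+2^{-j}]$ contributes at least $cn^{-1}V_j(s)^{-q}$ to $\Psi_n(s)$. The lower bound now follows from Lemma~\ref{lem:scales}.

For the upper bound, let $J=[s,s+r]$ with $r\le1$, and put $\xi=1+r^{-H}\osc_{[0,r]}\mu^s$. By \eqref{eq:restart}, $|V(J)-\xi|$ is bounded by a copy of $\osc_{[0,1]}\sigma B^H$ that is independent of $\F_s$. This variable has Gaussian tails. Since $M_q^2\le M_{2q}$, Lemma~\ref{lem:occ} gives
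\[
\E[M_q(J)^j\mid\F_s]\le\bigl(Cj(\xi+\sqrt j)\bigr)^{j/2}\le C^j(j+\xi)^j\le C^jj!\,e^{j+\xi}.
\]
Hence $\E[e^{2c_0M_q(J)}\mid\F_s]\le2e^\xi$ for a small deterministic $c_0>0$. Also $\E[e^{-2V(J)}\mid\F_s]\le Ce^{-2\xi}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:exp}
\E\bigl[e^{c_0M_q(J)-V(J)}\bigm|\F_s\bigr]\le C_0
\end{equation}
with a deterministic $C_0$.

For $s'\in2^{-n}\mathbb Z\cap[0,T+1]$, apply \eqref{eq:exp} successively to the adjacent intervals $J_j=[s'+2^{-j},s'+2^{-j+1}]$, $1\le j\le n$. We obtain $\E\exp\sum_j(c_0M_q(J_j)-V(J_j))\le C_0^n$. Markov's inequality, a union bound over $s'$, the Borel--Cantelli lemma and Lemma~\ref{lem:scales} on $[0,T+1]$ show that a.s.
\[
c_0\sum_{j=1}^nM_q(J_j)\le2\sum_{j=1}^nV_{j-1}(s')+Cn\le Cn
\]
for all $n$ and $s'$. Given $s\le T$, take $s'=2^{-n}\lceil2^ns\rceil$ and split the integral at $s'+2^{-n}$ and $s'+1$. This gives
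\[
n\Psi_n(s)\le2+\sum_{j=1}^nM_q(J_j)+\int_0^TX_t^{-q}dt\le Cn.\qedhere
\]
\end{proof}

By \cite{Karandikar}, the It\^o integral of a continuous adapted process with respect to a semimartingale is a.s.\ a universal Borel function of the two paths. The It\^o integrals in our statistics are understood in this sense, so they do not depend on the parameters.

\begin{lemma}\label{lem:recover}
There is a Borel map $\mathcal L$, depending only on $H$ and $T$, such that $L=\mathcal L(X)$ on $[0,T]$ a.s.
\end{lemma}

\begin{proof}
Put $S_n(t)=\int_0^t\psi_n\,d\overline Y$ and $\varphi=a/X-bX+\rho'\in L^1[0,T]$. By \eqref{eq:semi},
\[
S_n(t)=\int_0^t\Bigl(\int_s^tk(u-s)\psi_n(u)\,du\Bigr)(\varphi_s\,ds+dL_s)+\sigma C_H\int_0^t\psi_n\,dW.
\]
Since $\E\int_0^T\psi_n^2\,dt\le Cn^{-2}$, Doob's inequality shows that the last term tends to zero a.s., uniformly in $t$. The inner integral lies in $[0,\Psi_n(s)]$. For $s<t$, it differs from $\Psi_n(s)$ by at most $n^{-1}k(t-s)\int_0^TX_u^{-q}du$. By Lemma~\ref{lem:Psi} and dominated convergence, a.s.
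\begin{equation}\label{eq:Sn}
S_n(t)-\int_0^t\Psi_n\,dL\to0,\qquad t\in[0,T].
\end{equation}

In particular, each sequence $S_n(t)$ is bounded. Select a subsequence along which $S_n(t)$ converges whenever $t/T$ is rational. The diagonal procedure does this in a Borel way, if at each step we take the first indices that approach the lower limit. The $\Psi_n$ are uniformly bounded and step functions are dense in $L^1(dL)$. Hence, by \eqref{eq:Sn}, along this subsequence $\Psi_n$ has a weak-$*$ limit $\Psi$ in $L^\infty(dL)$. By Fatou's lemma, $\Psi\ge c\Lambda^{-q}$ almost everywhere with respect to $dL$.

The measures $\nu_1=\Psi\,dL$ and $\nu_2=\Psi^2dL$ are both determined by $X$, because along the subsequence
\[
\nu_1[0,t]=\lim S_n(t),\qquad\nu_2[0,t]=\lim\int_0^t\Psi_n\,d\nu_1.
\]
Finally, $dL=(d\nu_1/d\nu_2)\,d\nu_1$. By martingale convergence, $L_t$ is the limit of $\sum_J\nu_1(J)^2/\nu_2(J)$ over the dyadic partitions of $[0,t]$, where $0/0=0$.
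\end{proof}

\subsection{The exact estimator}

Put $\widetilde Y=\overline Y-k*\mathcal L(X)$ and $Z^n=Z\wedge2^n$, and define
\begin{equation}\label{eq:exact}
a^*_n=\frac{\int_0^TZ^n_t\,d\widetilde Y_t}{\int_0^TZ^n_tZ_t\,dt}.
\end{equation}
This solves the first quasi-score equation of \cite{MRY}, with the reflection removed, the weight truncated and the term in $b$ omitted.

For $H>1/4$ the process $Z^n$ is continuous. Indeed, $Z$ is continuous wherever $X>0$. Within a small distance $r$ of a zero of $X$, \eqref{eq:holder} gives $Z\ge cr^{\kappa-H+\eta}$, and this tends to infinity as $r\to0$ if $\eta<H-\kappa$.

\begin{theorem}\label{thm:main}
Let $\vartheta,\vartheta'\in\Theta$.
\begin{enumerate}
\item[(i)] If $0<H<2/5$, then $\Pb_\vartheta\sim\Pb_{\vartheta'}$.
\item[(ii)] If $2/5\le H<1/2$, then $\Pb_\vartheta$ and $\Pb_{\vartheta'}$ are equivalent on $\{\tau\ge T\}$, while
\[
\lim_{n\to\infty}a^*_n=a\qquad\Pb_\vartheta\text{-a.s.\ on }\{\tau<T\}.
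\]
Consequently, the two laws are mutually singular on $\{\tau<T\}$ if $a\ne a'$, and $\Pb_\vartheta\sim\Pb_{\vartheta'}$ if and only if $a=a'$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $H<2/5$, then $\min\{1,2-3H\}>2H$. Apply \eqref{eq:energy} to $\nu=A$ and sum \eqref{eq:pairs} over dyadic $r$. We get $\mathcal I_T<\infty$ a.s.\ under every parameter, and Lemma~\ref{lem:girsanov} proves (i).

Let $H\ge2/5$. On $\{\tau\ge T\}$, a.s.\ $\min_{[0,T]}X>0$, so $Z$ is bounded and Lemma~\ref{lem:girsanov} applies again. We claim that a.s.\ on $\{\tau<T\}$
\begin{equation}\label{eq:info}
\int_0^T(Z^n_t)^2dt\ge cn\qquad\text{for all large }n.
\end{equation}
By Lemma~\ref{lem:zero}, there is $T'<T$ with $L_{T'}>0$. Consider the closed sets
\[
E_j=\{s\le T':X_s=0,\ V_j(s)\le2\Lambda\}.
\]
Lemma~\ref{lem:scales} gives $\sum_{j<n}L(E_j)\ge nL_{T'}/2$.

Choose $j_0\ge0$ with $2^{-j_0}<T-T'$, and let $r=2^{-j}$ with $j\ge j_0$. Cover $E_j$, from left to right, by disjoint intervals $[s,s+r)$ with $s\in E_j$. By \eqref{eq:push}, each has $L$-measure at most $Cr^H$, so there are at least $cr^{-H}L(E_j)$ of them. On each of them $X\le Cr^H$, and hence $Z\ge c_1r^{\kappa-H}$ on its right half. Thus the set $F_j=\{t\le T:Z_t\ge c_12^{j(H-\kappa)}\}$ has Lebesgue measure at least $c2^{-j(1-H)}L(E_j)$. Since $0<H-\kappa<1$, summing a geometric series gives $\sum_{j<n}2^{2j(H-\kappa)}\mathbf 1_{F_j}\le C(Z^n)^2$. Therefore
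\[
\int_0^T(Z^n_t)^2dt\ge c\sum_{j_0\le j<n}2^{j(5H-2)}L(E_j),
\]
which proves \eqref{eq:info}.

By \eqref{eq:semi} and Lemma~\ref{lem:recover},
\[
(a^*_n-a)\int_0^TZ^n_tZ_t\,dt=\int_0^TZ^n_t\bigl((k*\rho')(t)-bY_t\bigr)dt+\sigma C_H\int_0^TZ^n_t\,dW_t.
\]
The first term on the right is bounded in $n$. Indeed, $Y$ is bounded, $Z$ is integrable and bounded near $0$, and $k*|\rho'|$ is integrable and bounded outside any neighborhood of $0$. For the second term, the exponential martingale inequality gives, for each $\varepsilon>0$,
\[
\Pb\Bigl(\Bigl|\int_0^TZ^n_t\,dW_t\Bigr|>\varepsilon\int_0^T(Z^n_t)^2dt+\varepsilon n\Bigr)\le2e^{-2\varepsilon^2n}.
\]
Since $Z^nZ\ge(Z^n)^2$, the Borel--Cantelli lemma and \eqref{eq:info} yield $a^*_n\to a$ on $\{\tau<T\}$. The final assertions follow from this and from Lemmas~\ref{lem:zero} and~\ref{lem:girsanov}.
\end{proof}

\begin{remark}[The case $H>1/2$]
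For Riemann--Liouville noise with $H>1/2$, the proof of Lemma~\ref{lem:girsanov} applies with the fractional derivatives $Y$ and $Z$ of \cite{MRY}. They are square integrable by \cite[Lemma~1]{MRY}, so the laws are equivalent. Thus equivalence holds for $H>1/2$, fails for $2/5\le H<1/2$, and returns for $H<2/5$.
\end{remark}

\section{Estimation from discrete observations}\label{sec:disc}

We now observe only $X_{t_0},\dots,X_{t_n}$, where $t_i=i\Delta$ and $\Delta=T/n$. By Theorem~\ref{thm:main}, consistent estimation of $a$ as $n\to\infty$ is impossible if $H<2/5$, and it is impossible on $\{\tau\ge T\}$. In this section we assume that $2/5<H<1/2$ and put $\gamma=(5H-2)/2$.

\subsection{Estimating equation and estimator}

Fix
\[
0<\eta<\tfrac18\min\{\gamma,1-2H\}\qquad\text{and an integer }m\ge4+1/\eta.
\]
We use three filters with vanishing moments, a device familiar from \cite{IL}. On $\mathcal S=\{-1<v_1<v_2<v_3<0\}$, consider
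\[
\mathcal K(v)=\sum_{j=1}^3\prod_{i\ne j}\sgn(v_j-v_i)|v_j-v_i|^{2H-1}
=v_{21}^{2H}\,\frac{v_{31}^{2H-1}-v_{32}^{2H-1}}{v_{21}}+(v_{31}v_{32})^{2H-1},
\]
where $v_{ji}=v_j-v_i$. The quotient and the last term are smooth up to $v_1=v_2$, where the quotient equals $(2H-1)v_{32}^{2H-2}$. Since $2H$ is not an integer, $\partial_1^m\partial_2^m\partial_3^m\mathcal K$ is asymptotic to a nonzero multiple of $v_{21}^{2H-2m}v_{32}^{2H-2-m}$ as $v_{21}\to0$. So it is nonzero at some point of $\mathcal S$.

Let $\phi_1,\phi_2,\phi_3$ be the $m$th derivatives of narrow smooth nonnegative bumps centered at the coordinates of this point. Their supports are disjoint, and the product of the supports is a compact subset of $\mathcal S$. After a change of the sign of $\phi_1$, if necessary, integration by parts gives
\begin{equation}\label{eq:filters}
\int\phi_j(v)v^l\,dv=0\quad(0\le l<m),\qquad
\mathfrak s\coloneqq\int_{\mathcal S}\phi_1(v_1)\phi_2(v_2)\phi_3(v_3)\mathcal K(v)\,dv>0.
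\end{equation}

Set
\[
p=\lfloor n^\eta\rfloor,\qquad\delta=p^2\Delta,\qquad\lambda=\delta^{1-2H},\qquad N=\lfloor n^{H-4\eta}\rfloor.
\]
By the choice of $\eta$ and $m$,
\begin{equation}\label{eq:orders}
p^2\delta^H\to0,\qquad\lambda p^6\to0,\qquad p^6N^{-1/2}\to0,\qquad p^{4-m}\le C\delta.
\end{equation}
Fix a smooth function $\chi$ that equals $1$ on $[\frac12,3]$ and is supported in $[\frac14,4]$, and let $g(y)=\chi(y/p)/y$. For a function $y$ on $[0,1]$ and $\alpha\in\mathbb R$, define
\[
\langle\phi,y\rangle=\frac1p\sum_{l=-p}^0\phi\Bigl(\frac lp\Bigr)\,y_{1+l/p^2},\qquad
\xi_j(\alpha;y)=\langle\phi_j',y\rangle+\frac{\alpha\lambda}p\langle\phi_j,g(y)\rangle.
\]

On the block $[i\delta,(i+1)\delta]\subset[0,T]$, consider the rescaled path $y^i_u=\delta^{-H}X_{(i+u)\delta}$, $u\in[0,1]$. Call the block \emph{eligible} if $y^i_0\in[p,2p]$. Let $w_i=1$ for the first $N$ eligible blocks (for all of them, if there are fewer), and $w_i=0$ otherwise. The polynomial
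\[
U_n(\alpha)=\frac1N\sum_iw_i\,\xi_1(\alpha;y^i)\,\xi_2(\alpha;y^i)\,\xi_3(\alpha;y^i)
\]
depends only on the observed values. We define $\widehat a_n$ as its real root of least modulus. We take the positive root in case of a tie, and $\widehat a_n=0$ if there is no real root.

\subsection{Analysis of one block}

Let $f(y)=\chi(y/p)(a\lambda/y-b\delta y)$. By \eqref{eq:orders}, $f$ and each of its derivatives are bounded by $C\lambda$. In this subsection $y$ solves
\begin{equation}\label{eq:block}
y_u=y_0+\int_0^uf(y_w)\,dw+\mu_u+\beta_u,\qquad u\in[0,1].
\end{equation}
Here $\beta=\sigma B^H$, the value $y_0\in[p,2p]$ is deterministic, and $\mu$ is a deterministic continuous function with $\mu_0=0$ and
\begin{equation}\label{eq:mu}
\|\mu\|_{C^{m+1}[1/2,1]}\le\log n.
\end{equation}
All estimates are for large $n$ and are uniform in $y_0$ and $\mu$. The key fact is that, although $y$ is rough, its three-point functions are smooth off the diagonals.

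\begin{lemma}\label{lem:smooth}
Let each of $f_1,f_2,f_3$ be either $f$ or the identity. Then $\Pi(v)=\E\prod_{j=1}^3f_j(y_{1+v_j/p})$ is of class $C^m$ on $\mathcal S$. On each compact subset of $\mathcal S$, its derivatives of order at most $m$ are bounded by $Cp^4$.
\end{lemma}

\begin{proof}
We move the dependence on $v$ into the law of the noise. Let $\theta_v$ be the piecewise linear homeomorphism of $[0,1]$ that is the identity on $[0,1-1/p]$, fixes $1$, and maps $u_j=1-(4-j)/(4p)$ to $1+v_j/p$. It is affine in $v$. For $v$ in a compact set, $c\le\theta_v'\le C$ and $|\nabla_v\theta_v'|\le C$.

Consider the Gaussian process $z=(\mu+\beta)\circ\theta_v$. Note that $\theta_v(u)$ depends on $v$ only when $u\ge1-1/p\ge\frac12$. By \eqref{eq:mu}, the $v$-derivatives of the mean of $z$ of orders $1,\dots,m+1$ are bounded by $C\log n$. Each $v$-derivative of its covariance is bounded uniformly on $[0,1]^2$. To see this from \eqref{eq:cov}, we only need to examine $|d|^{2H}$, where $d=\theta_v(u)-\theta_v(w)$. The function $d$ is affine in $v$ and $|\nabla_vd|\le C|d|$, so each derivative of $|d|^{2H}$ is at most $C|d|^{2H}$.

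Let $M$ be a multiple of $4p$, and write $z_i=z_{i/M}$. The Euler scheme for $y\circ\theta_v$ is
\[
\tilde y_i=y_0+\sum_{l<i}f(\tilde y_l)\Bigl(\theta_v\bigl(\tfrac{l+1}M\bigr)-\theta_v\bigl(\tfrac lM\bigr)\Bigr)+z_i.
\]
Regard $\tilde y_i$ and $F=\prod_jf_j(\tilde y_{Mu_j})$ as functions of the free variables $(v,z_1,\dots,z_M)$. Let $|\cdot|_r$ denote the sum of the absolute values of all partial derivatives of order $r$. The increments of $\theta_v$ in the scheme, and their $v$-derivatives, are at most $C/M$. Suppose that $|\tilde y_l|_{r'}\le C$ for all $l$ and all $1\le r'<r$. The product and chain rules then give
\[
|\tilde y_i|_r\le C+\frac CM\sum_{l<i}|\tilde y_l|_r.
\]
By induction and the discrete Gronwall inequality, $|\tilde y_i|_r\le C_r$ for all $r\ge1$, uniformly in $M$, $i$ and $z$. Hence $\E|F|_r\le C\E\prod_j(1+|\tilde y_{Mu_j}|)\le Cp^3$ for each $r\ge0$.

The Gaussian differentiation formula (Price's formula \cite{Price}) states that
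\[
\partial_{v_j}\E F=\E\Bigl[\partial_{v_j}F+\sum_i(\partial_{v_j}\E z_i)\,\partial_{z_i}F+\frac12\sum_{i,l}\bigl(\partial_{v_j}\operatorname{cov}(z_i,z_l)\bigr)\,\partial_{z_i}\partial_{z_l}F\Bigr].
\]
Iterating it, we bound the derivatives of $\E F$ of order at most $m+1$ by $Cp^3(\log n)^{m+1}\le Cp^4$, uniformly in $M$. As $M\to\infty$, the scheme converges pathwise, and $\E F\to\Pi(v)$ by dominated convergence. The Arzel\`a--Ascoli theorem completes the proof.
\end{proof}

\begin{lemma}\label{lem:block}
Write $\prod_{j=1}^3\xi_j(\alpha;y)=\sum_{l=0}^3\pi_l(\alpha-a)^l$. Then
\[
\E\pi_l^2\le C\lambda^{2l},\qquad|\E\pi_0|\le C\delta,\qquad\E\pi_1\ge c\lambda p^{-6}.
\]
\end{lemma}

\begin{proof}
For $F\in C^m_c((-1,0)^d)$, the Euler--Maclaurin formula, applied in each variable, gives
\begin{equation}\label{eq:EM}
\Bigl|p^{-d}\sum_{l\in\mathbb Z^d}F(l/p)-\int F\Bigr|\le Cp^{-m}\|F\|_{C^m}.
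\end{equation}
Together with Taylor's formula and \eqref{eq:filters}, this shows that for $\phi\in\{\phi_j,\phi_j'\}$
\begin{equation}\label{eq:kill}
|\langle\phi,h\rangle|+\Bigl|\int\phi(v)h(1+v/p)\,dv\Bigr|\le Cp^{-m}\|h\|_{C^m[1/2,1]}.
\end{equation}
Put $\bar y=y_0+\mu+\beta$ and $\zeta_j=\langle\phi_j',\beta\rangle$. The $\zeta_j$ are centered Gaussian variables with bounded variances. Since $|y-\bar y|\le C\lambda$, \eqref{eq:kill} and \eqref{eq:orders} give
\begin{equation}\label{eq:xi}
|\xi_j(a;y)-\zeta_j|\le C\lambda.
\end{equation}
As $g$ is bounded, the first assertion follows.

\emph{The constant term.} Let $\xi_j^*=\langle\phi_j',y\rangle+p^{-1}\langle\phi_j,f(y)\rangle$. Then $|\xi_j^*-\xi_j(a;y)|\le C\delta$. The variable $\xi^*_j$ is a Riemann sum for
\[
I_j=\int\bigl(\phi_j'(v)y_{1+v/p}+p^{-1}\phi_j(v)f(y_{1+v/p})\bigr)dv=\int\phi_j'(v)(\mu+\beta)_{1+v/p}\,dv,
\]
where we used \eqref{eq:block} and integrated by parts. Expand the product and apply \eqref{eq:EM} with $d=3$ to each of the eight terms. By Lemma~\ref{lem:smooth},
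\[
|\E\xi_1^*\xi_2^*\xi_3^*-\E I_1I_2I_3|\le Cp^{4-m}.
\]
The $I_j$ are jointly Gaussian with bounded variances, and $|\E I_j|\le Cp^{-m}\log n$ by \eqref{eq:kill}. Third moments of centered Gaussian vectors vanish, so $|\E I_1I_2I_3|\le Cp^{-m}\log n$. By \eqref{eq:orders}, $|\E\pi_0|\le C\delta$.

\emph{The linear term.} For each $j$, let $i,l$ denote the other two indices. By \eqref{eq:xi},
\[
\frac p\lambda\E\pi_1=\sum_{j=1}^3\E\bigl[\langle\phi_j,g(\bar y)\rangle\zeta_i\zeta_l\bigr]+O(\lambda).
\]
Gaussian integration by parts gives
\[
\E[g(\bar y_u)\zeta_i\zeta_l]=\E[g(\bar y_u)]\E[\zeta_i\zeta_l]+\E[g''(\bar y_u)]\E[\beta_u\zeta_i]\E[\beta_u\zeta_l].
\]
The function $u\mapsto\E g(\bar y_u)=\E g(y_0+\mu_u+u^H\beta_1)$ has $C^m[\frac12,1]$-norm at most $C(\log n)^m$. By \eqref{eq:kill}, the first summand contributes $O(\lambda)$.

In the second summand, $\E g''(\bar y_u)=2y_0^{-3}+O(p^{-4}\log n)$, because $|g'''|\le Cp^{-4}$. Let $u=1+v/p$ with $v$ in the support of $\phi_j$, which is disjoint from that of $\phi_i$. Apply \eqref{eq:kill} to the smooth terms of \eqref{eq:cov}, and \eqref{eq:EM} to the remaining one. After an integration by parts, we get
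\[
\E[\beta_u\zeta_i]=-2Hc_H\sigma^2p^{-2H}\int\phi_i(w)\sgn(v-w)|v-w|^{2H-1}dw+O(p^{-m}),
\]
and likewise for $\zeta_l$. Summing over $j$ produces the kernel $\mathcal K$:
\[
\frac p\lambda\E\pi_1=2y_0^{-3}(2Hc_H\sigma^2)^2p^{-4H}\bigl(\mathfrak s+o(1)\bigr)+O(\lambda).
\]
By \eqref{eq:filters} and \eqref{eq:orders}, the right-hand side is at least $cp^{-5}$.
\end{proof}

\subsection{Rate of convergence}

\begin{theorem}\label{thm:upper}
Let $2/5<H<1/2$ and $\varepsilon>0$, and construct $\widehat a_n$ with $\eta<\frac18\min\{\varepsilon,\gamma,1-2H\}$. Then, for every compact $\Theta_0\subset\Theta$,
\[
\sup_{\vartheta\in\Theta_0}\Pb_\vartheta\bigl(\tau<T,\ |\widehat a_n-a|>n^{-\gamma+\varepsilon}\bigr)\to0\qquad\text{as }n\to\infty.
\]
\end{theorem}

\begin{proof}
All estimates are uniform on $\Theta_0$, and we discard events whose probability tends to zero. We first show that there are enough eligible blocks on $\{\tau<T\}$. By Lemma~\ref{lem:zero}, we may assume that $L_T\ge n^{-\eta/2}$.

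Put $\ell=p\delta^H$, and define $r$ by $r^H=\ell p^{1/2}$. Then $\delta<r\to0$. Partition $[0,T]$ into intervals $J$ with lengths in $[r,2r]$. By \eqref{eq:holder}, with $\eta/4$ in place of $\eta$, we may assume that
\begin{itemize}
\item the oscillation of $X$ on every interval of length $\delta$ is at most $\ell/2$;
\item $L(J)\le\ell p$ and $\max_JX\ge|J|/A(J)\ge2\ell$ for every $J$ in the partition.
\end{itemize}
At least $L_T/(\ell p)\ge cn^{H-7\eta/2}$ of the intervals $J$ contain a zero of $X$. Each of these also contains a point where $X=3\ell/2$, and a block containing such a point is eligible. A block meets at most two intervals $J$, and so does the incomplete block at the end of $[0,T]$. Hence $\sum_iw_i=N$ for large $n$.

On an eligible block, $y^i$ stays in $[p/2,3p]$. By \eqref{eq:restart}, it therefore solves \eqref{eq:block} with
\[
\mu_u=\delta^{-H}\mu^{i\delta}_{\delta u},\qquad\beta_u=\sigma\delta^{-H}B^{H,i\delta}_{\delta u}.
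\]
For fBm noise this $\mu$ is distributed as $\sigma R$. For Riemann--Liouville noise it is a conditional expectation of such a process. By Fernique's theorem and Jensen's inequality, the probability that \eqref{eq:mu} fails on some block is at most $Cne^{-c\log^2n}$.

We may thus replace $w_i$ by zero wherever \eqref{eq:mu} fails, and replace $y^i$ by the solution of \eqref{eq:block}. After this change, $w_i$ is $\F_{i\delta}$-measurable and $\sum_iw_i\le N$ everywhere. The $i$th summand of $U_n$ is $\F_{(i+1)\delta}$-measurable, and Lemma~\ref{lem:block} applies to it conditionally on $\F_{i\delta}$.

Write $U_n(\alpha)=\sum_{l=0}^3u_l(\alpha-a)^l$. Martingale differences are orthogonal, so on $\{\sum_iw_i=N\}$ we obtain
\[
u_0=O_\Pb(N^{-1/2}+\delta),\qquad u_1\ge c\lambda p^{-6}+O_\Pb(\lambda N^{-1/2}),\qquad|u_2|+|u_3|=O_\Pb(\lambda^2).
\]
By \eqref{eq:orders}, $u_2/u_1$ and $u_3/u_1$ tend to zero in probability. Since $\lambda\ge cn^{2H-1}$ and $\delta\le CN^{-1/2}$,
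\[
\frac{u_0}{u_1}=O_\Pb\bigl(p^6N^{-1/2}\lambda^{-1}\bigr)=O_\Pb\bigl(n^{-\gamma+8\eta}\bigr).
\]
Hence, outside an event of vanishing probability, the derivative of $U_n/u_1$ is at least $\frac12$ on $[-a-1,a+1]$, and $U_n$ has exactly one root there. This root is $\widehat a_n$, and $|\widehat a_n-a|\le2|u_0/u_1|$.
\end{proof}

\subsection{Optimality of the rate}

\begin{theorem}\label{thm:lower}
Let $2/5<H<1/2$, $\vartheta\in\Theta$ and $\varepsilon>0$. Put $d_n=n^{-\gamma-\varepsilon}$, $a_n=a-d_n$ and $\vartheta_n=(a_n,b)$. The total variation distance between the laws of $(X_{t_0},\dots,X_{t_n})$ under $\vartheta$ and $\vartheta_n$ tends to zero. Moreover, any estimators $\widetilde a_n$ based on these observations satisfy
\[
\liminf_{n\to\infty}\Bigl[\Pb_\vartheta\bigl(\tau<T,\,|\widetilde a_n-a|\ge\tfrac{d_n}2\bigr)+\Pb_{\vartheta_n}\bigl(\tau<T,\,|\widetilde a_n-a_n|\ge\tfrac{d_n}2\bigr)\Bigr]\ge\Pb_\vartheta(\tau<T)>0.
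\]
\end{theorem}

\begin{proof}
We use coupling by change of measure, in the spirit of \cite{ATW}. Compensating for the change in $a$ at every instant has infinite cost, by \eqref{eq:info}. Instead, we spread each compensation over the time that remains until the next observation.

\emph{The coupling.} Let $X$ have parameter $\vartheta$. Put $J_i=[t_{i-1},t_i)$ and
\[
v_t=\int_{t_{i-1}}^t\frac{A(ds)}{t_i-s},\qquad t\in J_i.
\]
The process $v$ is adapted. By Fubini's theorem,
\begin{equation}\label{eq:v}
\int_{J_i}v_t\,dt=A(J_i),\qquad\int_s^{t_i}v_t\,dt\ge A([s,t_i])\quad\text{for }s\in J_i.
\end{equation}
For $\theta>0$, let $X'$ be the solution with parameter $\vartheta_n$ driven by $G+\int_0^\cdot u_t\,dt$, where
\[
u_t=d_nv_t\min\{1,(X_t-X'_t)^+/\theta\}.
\]
Since $v$ is integrable, the Lipschitz bound of Lemma~\ref{lem:det} and Picard iteration give a unique adapted $X'$.

Let $D=X-X'$. On an interval where $D<0$, the reflection of $X'$ is inactive and $u=0$, so $D$ is nondecreasing. Hence $D\ge0$. Suppose that $D_{t_{i-1}}\le\theta<D_{t_i}$, and let $s\in J_i$ be the last time at which $D=\theta$. On $(s,t_i]$ we have $X>X'\ge0$ and $u=d_nv$. By \eqref{eq:v},
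\[
D_{t_i}-\theta\le d_nA([s,t_i])-d_n\int_s^{t_i}v_t\,dt\le0,
\]
a contradiction. Thus $0\le D_{t_i}\le\theta$ for all $i$.

\emph{The cost.} Let $\omega>0$ satisfy $H+\omega<\frac12$ and $5\omega<2\varepsilon$. We claim that, for every interval $I\subset J_i$,
\[
A(I)\le C\Delta^{-2\omega}A(J_i)\,(|I|/\Delta)^{1-H-\omega}.
\]
If $\sup_{J_i}X\le2\inf_{J_i}X$, then $A(I)\le2A(J_i)|I|/\Delta$. Otherwise, \eqref{eq:holder} gives $\sup_{J_i}X\le C\Delta^{H-\omega}$, so that $A(J_i)\ge c\Delta^{1-H+\omega}$, and the claim follows from the bound on $A(I)$ in \eqref{eq:holder}.

Splitting the integral that defines $v_t$ dyadically in $t_i-s$, we deduce that
\[
v_t\le C\Delta^{-1-2\omega}A(J_i)\Bigl(\frac{t_i-t}\Delta\Bigr)^{-H-\omega},\qquad t\in J_i.
\]
By \eqref{eq:pairs}, $\int_0^Tv_t^2dt\le C\Delta^{-1-4\omega}\sum_iA(J_i)^2\le C\Delta^{1-3H-5\omega}$. Now split the double integral in \eqref{eq:energy} at $|t-s|=\Delta$. We use Young's inequality near the diagonal, and the first identity in \eqref{eq:v} away from it. Together with \eqref{eq:pairs}, this gives
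\[
\int_0^T(k*v)^2dt\le C\Delta^{1-2H}\int_0^Tv_t^2dt+C\iint\frac{A(ds)A(dt)}{(|t-s|+\Delta)^{2H}}\le C\Delta^{2-5H-5\omega}.
\]
Therefore $\Xi_n\coloneqq(\sigma C_H)^{-2}d_n^2\int_0^T(k*v)^2dt\to0$ a.s. Note that $\Xi_n$ does not depend on $\theta$.

\emph{The change of measure.} By \eqref{eq:abel}, the driver of $X'$ is obtained by replacing $W$ with $W+\int_0^\cdot h_t\,dt$, where $h=k*u/(\sigma C_H)$. Since $k\ge0$ and $0\le u\le d_nv$, we have $\int_0^Th_t^2dt\le\Xi_n$. Fix $z>0$, and set $h$ to zero once $\int_0^th_s^2ds$ reaches $z$. By Girsanov's theorem and Pinsker's inequality, the shifted process is then a Wiener process under a measure within total variation distance $\sqrt z$ of $\Pb$. Under that measure the corresponding solution has law $\Pb_{\vartheta_n}$, and it equals $X'$ on $\{\Xi_n<z\}$.

Let $F$ be a uniformly continuous function of the observations with values in $[0,1]$. Letting $\theta\to0$, we obtain
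\[
|\E_\vartheta F-\E_{\vartheta_n}F|\le\sqrt z+\Pb(\Xi_n\ge z).
\]
Such functions determine the total variation distance. Letting $n\to\infty$ and then $z\to0$ proves the first assertion.

\emph{The bound for estimators.} Let $\pi=\Pb_\vartheta(\tau<T)$. By monotonicity in $a$, $\Pb_{\vartheta_n}(\tau<T)\ge\pi$. For $z>0$, let $E_n=\{\min_iX_{t_i}<z\}$. By \eqref{eq:push}, the probability of $\{\tau<T\}\setminus E_n$ tends to zero under both $\vartheta$ and $\vartheta_n$. The events $\{|\widetilde a_n-a|<d_n/2\}$ and $\{|\widetilde a_n-a_n|<d_n/2\}$ are disjoint and, like $E_n$, depend only on the observations. By the first assertion, the sum in the statement is at least $2\pi-\Pb_\vartheta(E_n)-o(1)$. Finally, $\Pb_\vartheta(E_n)\le\Pb_\vartheta(\min_{[0,T]}X<z)$, and this tends to $\pi$ as $z\to0$ by Lemma~\ref{lem:zero}.
\end{proof}

\begin{remark}[The critical index]
The proof of Theorem~\ref{thm:lower} remains valid for $H=2/5$, with $\gamma=0$. At this index, on $\{\tau<T\}$, the trajectory determines $a$ exactly, but no estimator based on $n$ equidistant observations converges at a polynomial rate locally uniformly in $a$. We do not determine the exact rate in this case, nor the subpolynomial factors in the rate for $H>2/5$.
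\end{remark}

\end{document}
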